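# Minimax Regret vs. Bandwidth Trade-off When a Few Messages Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

A server recommends from $M$ messages to $N$ users per timeslot, using $\tau$ broadcast transmissions whose audiences it chooses. Contexts are uniform over $K$ values, and an unknown set of $s\ge2$ messages contains a best message for every context. Thus $s$ transmissions suffice for exploitation, and we ask what is needed for learning. For horizons $T\ge MKN$, if $\tau$ exceeds a constant times $s\log(MKNT)$ or $\tau=N$, we show that the minimax regret is, up to logarithmic factors,
$$\sqrt{NT\Big(s(M+K)+\frac{M\min\{K,sN\}}{\tau}\Big)}.$$
The logarithmic surplus of bandwidth is in general necessary. Suppose all parameters are polynomial in $K$, and $s$ is polynomially large but polynomially smaller than $M$, $K$ and $N$. Then for $s\le\tau=o(s\log K)$ the regret stays at the unstructured rate $\sqrt{MKNT}$, up to a factor $K^{o(1)}$.

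## 1 Introduction

A wireless recommendation server can reach many users with one transmission, but it can send only a few different messages at a time. This limits how well it serves users whose preferences it knows. It also limits how quickly it can try out new messages.

Song, Fragouli, and Shah (2018) introduced the contextual broadcast bandit to study these two effects. They split the total regret into a broadcasting exploitation regret $B(T)$ and a learning regret $R(T)$. For randomly formed user groups and a fixed payoff step, they proved an upper bound on $R(T)$ that decreases as $1/\tau^2$. The benchmark in $R(T)$ itself changes with $\tau$, however, so this bound does not isolate the value of bandwidth for learning.

Their first example suggests how to isolate it. If the optimal recommendations concentrate on a few messages, a server that has found these messages achieves $B(T)=0$. Further transmissions then leave the benchmark unchanged and can help only with learning. The cost of finding the messages is not analyzed there, and it is the subject of this paper.

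We assume uniform context arrivals, audiences chosen by the server, and $s\ge 2$ unknown messages that suffice for all contexts. For horizons $T\ge MKN$ we obtain two results.

The first is a trade-off that is tight up to logarithmic factors once $\tau$ exceeds a constant times $s\log(MKNT)$, and also at $\tau=N$. The regret is the sum of a term proportional to $\tau^{-1/2}$ and a floor $\sqrt{s(M+K)NT}$ that no bandwidth removes. A polynomial-time algorithm attains it.

The second is a threshold at $\tau$ of order $s\log K$, for polynomially related parameters with $s$ polynomially large and polynomially below $M,K,N$. For example, let $M=N=K$ and $s=\lfloor\sqrt K\rfloor$. The minimax regret divided by $\sqrt{NT}$ is $K^{1+o(1)}$ for $s\le\tau=o(s\log K)$. It drops to $K^{3/4+o(1)}$ at a sufficiently large constant times $s\log K$. Hence learning at the best rate needs a logarithmic factor more bandwidth than exploitation, even with unlimited computation.

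**Related Work.** The closest results concern one user per timeslot and no bandwidth constraint. In *context-lumpable* bandits, the contexts form $s$ unknown blocks with identical mean payoffs. Lee et al. (2023) proved regret bounds $\tilde O(\sqrt{s^3(M+K)T})$ and $\Omega(\sqrt{s(M+K)T})$, and Lu and Zhang (2026) matched the lower bound for arbitrary context distributions. Lumpability is a special case of our assumption, under which all $K$ payoff vectors may differ. For uniform arrivals and bounded payoffs, our result at $N=1$ therefore extends their rate to a larger class.

Our epochs, random probes at several accuracy levels, and early stopping against a baseline follow the design of Lu and Zhang. Their selection rule relies on identical payoff vectors. We replace it with a threshold greedy rule, in the spirit of Badanidiyuru and Vondrák (2014), and add a broadcast schedule.

Azizi et al. (2022) study sequential bandit tasks with a small set of optimal arms, also through greedy covering. Without an identifiability assumption, their bound contains a term linear in the task length. Indyk et al. (2018) prove trade-offs between cover size and query complexity for set cover with noiseless adjacency-list queries. Neither model has a per-timeslot transmission limit.

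Our first lower bound uses moment matching, as in Lepski, Nemirovski, and Spokoiny (1999) and in the positivity tests of Juditsky and Nemirovski (2002). The second uses the fact that low-order intersections do not determine a union (Linial and Nisan 1990), and a direct product argument of the kind used by Nisan, Rudich, and Saks (1999).

## 2 System Model and Problem Formulation

**Contextual Broadcast Bandits.** There are $M$ messages, $K$ contexts and $T$ timeslots. In timeslot $t$, the server sees $N$ users with independent, uniformly distributed contexts $x_t(1),\dots,x_t(N)$. It chooses messages $a_t(1),\dots,a_t(N)$, of which at most $\tau$ are distinct, and then observes each user's payoff.

Payoffs lie in $[0,1]$ and are drawn independently from an unknown distribution that depends on the context–message pair $(k,m)$. Its mean is $\mu(k,m)$. With $\mu^*(k)=\max_m\mu(k,m)$, the total regret is
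$$L(T)=\mathbb E\sum_{t=1}^T\sum_{n=1}^N\big[\mu^*(x_t(n))-\mu(x_t(n),a_t(n))\big].$$

**Concentrated Payoffs.** For a function $f$ of the context, write $\langle f\rangle=\frac1K\sum_kf(k)$. Define
$$\delta_s=\min_{1\le|S|\le s}\Big\langle\mu^*-\max_{m\in S}\mu(\cdot,m)\Big\rangle .$$
An instance is *$s$-concentrated* if $\delta_s=0$. This includes the latent model of Song, Fragouli, and Shah with at most $s$ content types, since one message of each type suffices.

Throughout, the server knows $s$ and $T$, and
$$2\le s\le\min\{M,K\},\qquad \min\{s,N\}\le\tau\le N.$$
On $s$-concentrated instances we then have $B(T)=0$, so all of $L(T)$ is learning regret. Let $L^*(\tau)$ be the infimum over algorithms of the supremum of $L(T)$ over these instances.

We do not fix a payoff step in advance. In our hard instances the step shrinks with $T$, so our lower bounds do not contradict logarithmic bounds for a fixed step.

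**Notation.** Set
$$\Lambda=\lceil20\log_2(MKNT)\rceil\ge40,\qquad H=s(M+K)+\frac{M\min\{K,sN\}}{\tau}.$$
The symbols $c$, $O(\cdot)$ and $\lesssim$ involve only positive absolute constants, and $\tilde\Theta(\cdot)$ also hides powers of $\Lambda$.

**Problem Formulations.** We address three questions.

1. How can spare transmissions be used to learn faster? (Section 3)
2. What is the best possible dependence of the regret on $\tau$? (Section 4.1)
3. How many transmissions are needed before concentration helps? (Section 4.2)

## 3 Learning with Spare Bandwidth

**Illustrating Example.** Take $s=2$ and $N\ge K$, and ignore logarithms. Suppose one unknown message beats the current recommendation by $\eta$ in half of the contexts. We can test a message by drawing $1/\eta^2$ samples in a few random contexts, so few users are needed.

Each context, however, brings only $N/K$ users per timeslot. The message must therefore stay on the air for $K/(N\eta^2)$ timeslots, however small its audience. Testing $\tau$ messages at a time takes $MK/(\tau N\eta^2)$ timeslots, each with regret about $N\eta$. Equating this duration with $T$ suggests the regret $\sqrt{MKNT/\tau}$.

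**Algorithm 1 Description.** The algorithm keeps a default policy $\pi$, a map from contexts to messages that is initially constant. It runs epochs $j=1,\dots,J$, where
$$J=\max\Big\{0,\Big\lfloor\log_4\frac{NT}{\Lambda^4H}\Big\rfloor\Big\},$$
and afterwards serves $\pi$. It stops whenever the horizon is reached.

Epoch $j$ has target accuracy $\eta=2^{-j}$ and levels $i=0,\dots,j$, with
$$\gamma_i=2^{-i},\qquad n_i=\Lambda/\gamma_i^2,\qquad p_i=\min\Big\{1,\frac{2s\Lambda^2\gamma_i}{\eta K}\Big\}.$$
The batch size at level $i$ is $b_i=M$ if $\tau=N$. Otherwise it is
$$b_i=\min\Big\{M,\Big\lfloor\frac{\tau}{16\min\{1,p_iN\}}\Big\rfloor\Big\}.$$

*Routine 1: Measure a set $P$ of pairs at level $i$.*

- Split the messages into $\lceil M/b_i\rceil$ fixed batches of size at most $b_i$. Process in turn the batches that occur in $P$, starting each in a new timeslot.
- If a user's context $k$ has a pair $(k,m)\in P$ in the current batch that has been assigned fewer than $n_i$ fresh samples, assign such an $m$ to the user.
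- If $\tau<N$, keep at most $\lfloor\tau/2\rfloor$ distinct such messages in a timeslot, cancelling assignments only as needed. Serve all remaining users according to $\pi$.
- A batch ends when each of its pairs has $n_i$ samples. Return the averages $\hat\mu_i(k,m)$.

*Routine 2: Screen nested sets $P_0\supseteq\dots\supseteq P_j$.*

- For $i=0,\dots,j$, measure at level $i$ the pairs of $P_i$ not yet discarded in this call. Then discard those with $\hat\mu_i(k,m)<u_0(k)-\gamma_i$, where $u_0$ is the baseline from Step 1.

*Algorithm 1: Epoch $j$.*

- **Step 1.** Serve $\pi$ until every context has $n_j$ fresh samples. Let $u_0(k)$ be the average of the first $n_j$ in context $k$.
- **Step 2.** Draw independent uniform variables $U_{k,m}\in[0,1]$. Screen the sets $P_i=\{(k,m):U_{k,m}\le p_i\}$.
- **Step 3.** Set $u=u_0$ and $\pi'=\pi$. For $m=1,\dots,M$, do the following.
  - Let $Y_i$ be the number of contexts $k$ for which Step 2 measured $(k,m)$ at level $i$ and found $\hat\mu_i(k,m)\ge u(k)+3\gamma_i$.
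  - *Accept* $m$ if $\ \mathrm{score}(m):=\sum_{i=0}^j\frac{\gamma_i}{Kp_i}Y_i\ge\eta/s$.
  - If $m$ is accepted, screen all $K$ pairs $(k,m)$, using this set at every level. Wherever this produces a level-$j$ estimate above $u(k)$, replace $u(k)$ by that estimate and set $\pi'(k)=m$.
  - End the step early if $256s$ messages have been accepted.
- **Step 4.** Set $\pi=\pi'$.

**Algorithm 1 Performance.** Appendix A proves the following bound, which does not require exact concentration.

**Theorem 1.** *If $\tau\ge\min\{N,14s\Lambda\}$, Algorithm 1 uses at most $\tau$ transmissions per timeslot, and on every instance*
$$L(T)\le NT\delta_s+O\Big(\Lambda^2\sqrt{HNT}+\Lambda N\big(s+\tfrac M\tau\big)\Big).$$

For smaller $\tau$ we use the usual optimistic semi-bandit rule (Kveton et al. 2015). Its standard analysis is included in Appendix D.

**Proposition 1.** *For every admissible $\tau$, $\ L^*(\tau)=O(\sqrt{\Lambda MKNT}+MKN)$.*

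## 4 Limits on the Benefit of Bandwidth

### 4.1 Large Bandwidth

**Construction.** One known message has mean $1/2$ in every context. Most others are decoys that never exceed $1/2$, so transmitting more of them brings no payoff. There are $s-1$ hidden messages that occasionally do better.

The mean payoffs of decoys and hidden messages are drawn from distributions with many equal moments. To distinguish them, the server must sample individual contexts heavily, and this takes airtime. The proof is in Appendix B.

**Theorem 2.** *If $T\ge MK$, then $L^*(\tau)\ge c\,\Lambda^{-4}\sqrt{HNT}$ for every admissible $\tau$.*

**Regret vs. Bandwidth Trade-off.** Appendix D combines these bounds.

**Corollary 1.** *Let $T\ge MKN$. If $\tau\ge\min\{N,14s\Lambda\}$, then $L^*(\tau)=\tilde\Theta(\sqrt{HNT})$. If $s=2$ and $N\ge K$, then for every $2\le\tau\le N$,*
$$L^*(\tau)=\tilde\Theta\Big(\sqrt{NT\,(M+K+MK/\tau)}\Big).$$

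In the last case two transmissions suffice for exploitation, yet bandwidth keeps reducing the regret until $\tau$ is about $\min\{M,K\}$.

### 4.2 Small Bandwidth

**Construction.** Each message is now good in a random set of contexts. In a purely random instance, any $\tau$ messages miss a fraction of the users. We hide at most $s$ messages, arranged in $d$ groups, and impose a parity condition that makes them cover every context.

Any $d-1$ of the groups still look purely random. Evidence of the cover thus requires learning about all $d$ groups in the same context. The proof is in Appendix C.

**Theorem 3.** *Let $T\ge MK$ and $\tau\ge s$. Let $d$ be an integer with $2\le d\le s$, and put $\beta=4^{-d\tau/s}$. If $\beta\min\{K,N\}\ge16\tau\Lambda$, then*
$$L^*(\tau)\ge\frac{\beta\,K^{-2/(d-1)}}{1280\sqrt d}\,\sqrt{MKNT}.$$

**Corollary 2.** *Fix $a>0$ and let $K\to\infty$. Suppose $M,N,T$ are bounded by a fixed polynomial in $K$, that $T\ge MKN$, and that $K^a\le s\le K^{-a}\min\{M,K,N\}$.*

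1. *If $s\le\tau=o(s\log K)$, then $L^*(\tau)=K^{o(1)}\sqrt{MKNT}$.*
2. *If $\tau\ge14s\Lambda$, a quantity of order $s\log K$, then $L^*(\tau)\le K^{-a/2+o(1)}\sqrt{MKNT}$.*

This locates the threshold up to a constant factor. We do not determine the regret for every $\tau$ between $s$ and $14s\Lambda$. In particular, the shape of the transition remains open.

## Appendix A: Proof of Theorem 1

We use the following Chernoff bounds throughout the appendices. If $X$ is a sum of independent $[0,1]$-valued variables, Markov's inequality applied to $2^{\pm X}$ gives
$$\Pr\{X>2\mathbb EX+\lambda\}\le2^{-\lambda},\qquad\Pr\{X<\tfrac12\mathbb EX-\lambda\}\le2^{-\lambda}.\tag{1}$$
We take $\lambda=\Lambda$ unless stated otherwise.

**Feasibility.** There is nothing to check if $\tau=N$. Otherwise, since $J\le\Lambda/40$, the default policy uses at most $1+256sJ\le7s\Lambda\le\tau/2$ messages. Routine 1 adds at most $\tau/2$.

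**The Normal Event.** Draw in advance an independent list of $n_i$ payoffs for each epoch, step, level $i$ and pair. Each list is used at most once. If the algorithm is allowed to run past time $T$, all calls terminate almost surely. Its estimates and policies are then functions of these lists and the variables $U_{k,m}$ alone.

When Step 3 examines $m$, put $\theta(k)=\mu(k,m)-u(k)$ and
$$Y_i^{(z)}=\#\{k:U_{k,m}\le p_i,\ \theta(k)\ge z\gamma_i\},\qquad z\in\{2,4\}.$$
The current $u$ is determined by the payoff lists, the earlier epochs, and the $U_{k,m'}$ with $m'<m$. Given these, $Y_i^{(z)}$ is binomial.

The *normal event* is that the following hold in all epochs and at all levels.

- **(N1)** Every level-$i$ list has average within $\gamma_i$ of its mean.
- **(N2)** In Step 2, $|P_i|\le2p_iKM+\Lambda$. Each batch contains at most $2p_ib_iK+\Lambda$ pairs of $P_i$, and at most $2p_ib_i+\Lambda$ with any one context.
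- **(N3)** In any $\ell$ consecutive timeslots up to $T$, every context arrives at least $N\ell/(2K)-\Lambda$ times.
- **(N4)** Fix a timeslot up to $T$ and a batch of Step 2. The number of users whose context has a pair of $P_i$ in that batch is at most $\Lambda$ plus twice its mean given the $U_{k,m}$.
- **(N5)** For every examined message, $Y_i^{(2)}$ is at most twice its conditional mean plus $\Lambda$, and $Y_i^{(4)}$ is at least half its conditional mean minus $\Lambda$.

These are at most $(MKNT)^{10}$ inequalities. Each fails with probability at most $2^{-\Lambda}$, by (1) or Hoeffding's inequality. Failures therefore contribute $O(1)$ to the regret, and we work on the normal event.

By (N1), screening has two properties.

- **(S1)** A pair with $\mu(k,m)\ge u_0(k)$ is never discarded.
- **(S2)** A pair measured at level $i$ has $\mu(k,m)\ge\mu(k,\pi(k))-5\gamma_i$.

Property (S2) is trivial for $i=0$. For $i\ge1$, the pair survived level $i-1$, so $\mu(k,m)\ge u_0(k)-2\gamma_{i-1}\ge\mu(k,\pi(k))-\eta-4\gamma_i$.

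**Quality of the Policy.** Let $S^*$ attain $\delta_s$, and define
$$v(k)=\max_{m\in S^*}\mu(k,m),\qquad D(\pi)=\langle v-\mu(\cdot,\pi(\cdot))\rangle .$$
We show by induction that $D(\pi)\le29\cdot2^{-j}$ after epoch $j$. This is clear for $j=0$. During Step 3, $u$ only increases, and $|u(k)-\mu(k,\pi'(k))|\le\eta$. It thus suffices to prove $\langle v-u\rangle\le28\eta$ at the end of the step.

Consider the examination of $m$. By (N1) and (S1), $Y_i^{(4)}\le Y_i\le Y_i^{(2)}$. If $p_i=1$, the outer counts equal their conditional means. If $p_i<1$, their weight in the score is $\eta/(2s\Lambda^2)$. There are at most $\Lambda$ levels, so (N5) gives
$$\frac{g_4}{2}-\frac\eta{2s}\le\mathrm{score}(m)\le2g_2+\frac\eta{2s},\qquad g_z:=\Big\langle\sum_i\gamma_i\mathbb I\{\theta\ge z\gamma_i\}\Big\rangle .$$
Since $\theta\le1$ and the $\gamma_i$ are the powers of two from $\eta$ to $1$,
$$g_2\le\langle\theta\,\mathbb I\{\theta\ge2\eta\}\rangle,\qquad g_4\ge\tfrac18\langle\theta\,\mathbb I\{\theta\ge4\eta\}\rangle .$$

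If $m$ is accepted, then $g_2\ge\eta/(4s)$. After the update, (S1) and (N1) give $u\ge\mu(\cdot,m)-\eta$ everywhere. Each context with $\theta(k)\ge2\eta$ gains at least $\theta(k)/2$, so $\langle u\rangle$ grows by at least $\eta/(8s)$.

If $m$ is rejected, then $g_4\le3\eta/s$. In both cases, from then on,
$$\big\langle(\mu(\cdot,m)-u-4\eta)_+\big\rangle\le24\eta/s.\tag{2}$$

If all messages are examined, summing (2) over $S^*$ gives $\langle v-u\rangle\le28\eta$. If the step ends early, $\langle u\rangle$ has grown by at least $32\eta$. The induction hypothesis gives $\langle v-u_0\rangle\le59\eta$, so now $\langle v-u\rangle\le27\eta$. This completes the induction.

**Length of an Epoch.** We first check that Routine 1 never cancels an assignment before time $T$. Only Step 2 with $\tau<N$ needs attention. If $p_iN\ge1$, a batch has at most $\tau/16$ messages.

If $p_iN<1$, then $N<K$, because $p_i\ge1/K$. By (N2), the mean in (N4) is at most $2p_ib_iN+\Lambda\le\tau/8+\Lambda$. Hence at most $\tau/4+3\Lambda\le\tau/2$ users are probed in a timeslot.

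By (N3), a task that needs $y\ge\Lambda$ arrivals of each context uses at most $1+4yK/N$ of the first $T$ timeslots. Also $1\le M/b_i\le1+32M\min\{1,p_iN\}/\tau$. Level $i$ of Step 2 therefore takes at most
$$\begin{aligned}
\Big\lceil\frac M{b_i}\Big\rceil\Big(1+\frac{4Kn_i(2p_ib_i+\Lambda)}N\Big)
&\lesssim1+\frac M\tau+\frac{n_i}N\Big(p_iKM+\Lambda K+\frac{\Lambda M\min\{K,p_iKN\}}\tau\Big)\\
&\lesssim1+\frac M\tau+\frac{\Lambda^4H}{N\eta\gamma_i}
\end{aligned}$$
timeslots. The last step uses $p_iK\le2s\Lambda^2\gamma_i/\eta$ and $\gamma_i\ge\eta$.

Step 1 and each screening in Step 3 take $O(\Lambda+\Lambda K/(N\eta^2))$ timeslots. As $\sum_i1/\gamma_i\le2/\eta$, the length of epoch $j$ satisfies
$$T_j\lesssim\Lambda\Big(s+\frac M\tau\Big)+\frac{\Lambda^4H}{N\eta^2}.\tag{3}$$

**Regret.** The default policy $\pi_t$ of timeslot $t$ is fixed before its users arrive. Hence $L(T)=NT\delta_s+\mathbb E[R_1+R_2]$, where
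$$R_1=N\sum_tD(\pi_t),\qquad R_2=\sum_{t,n}\big[\mu(x_t(n),\pi_t(x_t(n)))-\mu(x_t(n),a_t(n))\big].$$

By (S2), measuring one pair at level $i$ adds at most $5\Lambda/\gamma_i$ to $R_2$. In epoch $j$, level $i$ measures $O(s\Lambda^2M\gamma_i/\eta)$ pairs in Step 2 and at most $256sK$ in Step 3. The epoch thus adds $O(\Lambda^4H2^j)$ to $R_2$.

By the policy bound, $R_1\le58N\sum_j2^{-j}T_j+29NT2^{-J}$. With (3) and the choice of $J$,
$$R_1+R_2\lesssim\Lambda N\Big(s+\frac M\tau\Big)+\Lambda^4H\sum_{j=1}^J2^j+NT2^{-J}\lesssim\Lambda N\Big(s+\frac M\tau\Big)+\Lambda^2\sqrt{HNT}.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 2

Here and in Appendix C we bound the average regret under a prior on $s$-concentrated instances. We may therefore take the algorithm to be deterministic.

### B.1 The Term Independent of Bandwidth

This part is standard. We use the following result of Auer et al. (2002, Theorem 5.1 and its proof). For $A\ge2$ arms and $n\ge1$ rounds, there is a prior on Bernoulli bandits under which every algorithm has expected regret at least $\frac1{20}\min\{\sqrt{An},n\}$.

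Split the contexts into $g$ classes of size at least $K/(2g)$. Give each class an independent bandit from this prior on the first $A$ messages, with $n=\lfloor NT/(2g)\rfloor$. All other messages pay zero. Both choices $(g,A)=(s,M)$ and $(g,A)=(K,s)$ give $s$-concentrated instances.

Since $NT\ge gA$, we have $n\ge NT/(4g)\ge A/4$. A binomial variable is at least the floor of its mean with probability at least $1/2$, so each class receives at least $n$ users with that probability. Given the arrivals and the other classes' payoff lists, the server acts as a bandit algorithm for this class. Summing over classes gives regret at least $c\sqrt{gANT}$. Thus
$$L^*(\tau)\ge c\sqrt{s(M+K)NT}.$$

Let $H'=M\min\{K,sN\}/\tau$. The theorem now follows unless $H'>\Lambda^8s(M+K)$, which we assume from here on. This implies
$$H\le2H',\qquad\min\{M,K\}>\Lambda^8s\tau,\qquad N>\Lambda^8\tau.\tag{4}$$
In particular $\tau<N$, so $\tau\ge s$. Define
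$$A_0=\frac{40\tau T}M,\qquad w=4A_0\Big(\frac{2N}K+\frac\Lambda s\Big),\qquad n_0=\Lambda w.$$
Then $s\le A_0\le T/2$ and $1\le n_0\lesssim\Lambda^2NT/H'$.

### B.2 Heavy Sampling Needs Airtime

Call a pair *heavy* if it receives at least $n_0$ samples by time $T$.

**Lemma 1.** *Fix an instance and a message $m$. The probability that $m$ is transmitted in at most $A_0$ timeslots and has more than $s$ heavy pairs is at most $1/100$.*

*Proof.* Let $\mathcal B_i(t)$ be the set of contexts with at least $iw$ samples of $m$ before timeslot $t$, and let $\mathcal B_i=\mathcal B_i(T+1)$. The set $\mathcal B_i(t)$ is determined before the users of timeslot $t$ arrive. By (1), except with probability $(\Lambda+K)T2^{-\Lambda}\le1/100$, every timeslot $t$ has

- at most $2N|\mathcal B_i(t)|/K+\Lambda$ users in $\mathcal B_i(t)$, for each $i<\Lambda$; and
- at most $2N/K+\Lambda\le w/2$ users in any single context.

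Assume these bounds, and suppose that $m$ is transmitted in at most $A_0$ timeslots while $|\mathcal B_\Lambda|>s$. Since $|\mathcal B_0|=K<2^\Lambda$, some $i<\Lambda$ has $|\mathcal B_{i+1}|\ge|\mathcal B_i|/2$. Moreover $|\mathcal B_i|>s$.

A context has at most $iw+w/2$ samples when it enters $\mathcal B_i(t)$. Each context of $\mathcal B_{i+1}$ therefore receives at least $w/2$ samples while in $\mathcal B_i(t)\subseteq\mathcal B_i$. Counting these samples gives
$$\frac{|\mathcal B_i|w}4\le A_0\Big(\frac{2N|\mathcal B_i|}K+\Lambda\Big)<A_0|\mathcal B_i|\Big(\frac{2N}K+\frac\Lambda s\Big)=\frac{|\mathcal B_i|w}4,$$
a contradiction. $\blacksquare$

### B.3 Light Sampling Is Uninformative

Set $\rho=1/(16\sqrt{n_0\Lambda})$ and $\Delta=\rho/(2\Lambda^2)$. Let $\xi+\Lambda$ be binomial with parameters $2\Lambda$ and $1/2$. Let $\nu_0$ be the law of $\Delta(1-\xi^2)$ given that $\xi$ is odd, and $\nu_1$ its law given that $\xi$ is even.

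Both laws are supported in $[-\rho/2,\rho/2]$. The law $\nu_0$ has no positive values. The only positive value of $\nu_1$ is $\Delta$, with mass $2\binom{2\Lambda}{\Lambda}4^{-\Lambda}\ge\Lambda^{-1/2}$.

A finite difference of order $2\Lambda$ annihilates polynomials of smaller degree. Thus $\mathbb E[(-1)^\xi f(\xi)]=0$ whenever $\deg f<2\Lambda$, and $\nu_0,\nu_1$ have equal moments of all orders below $\Lambda$.

A binary string with $y_1$ ones and $y_0$ zeros has probability $2^{-y_0-y_1}G(\theta)$ under Bernoulli$(\frac12+\theta)$ sampling, where
$$G(\theta)=(1+2\theta)^{y_1}(1-2\theta)^{y_0}.$$
Call the string *typical* if $y_0+y_1\le n_0$ and $|y_1-y_0|\le2\sqrt{n_0\Lambda}$.

**Lemma 2.** *For a typical string, $\int G\,d\nu_1\ge(1-1/K)\int G\,d\nu_0$.*

*Proof.* We use $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$. For complex $\theta$ with $|\theta|\le\rho$, it gives
$$|\log G(\theta)|\le2|y_1-y_0|\rho+4n_0\rho^2\le\tfrac12 .$$
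So $|G|\le2$ on this disc, and $G\ge1/2$ on its real diameter. By Cauchy's estimate, the Taylor terms of degree at least $\Lambda$ sum to at most $4\cdot2^{-\Lambda}$ in absolute value when $|\theta|\le\rho/2$.

The other terms have equal integrals under $\nu_0$ and $\nu_1$. The two integrals of $G$ thus differ by at most $8\cdot2^{-\Lambda}\le1/(2K)$, and $\int G\,d\nu_0\ge1/2$. $\blacksquare$

### B.4 The Hard Instances

Let $\alpha=1/(20s)$ and $\nu=(1-\alpha)\nu_0+\alpha\nu_1$. Choose distinct messages $m_1,\dots,m_{s-1}$ uniformly from the first $M-1$. Draw the numbers $\theta(k,m)$ independently, from $\nu$ for these messages and from $\nu_0$ for the other $m<M$. Set $\theta(k,M)=0$.

Payoffs are Bernoulli$(\frac12+\theta(k,m))$. The set $\{m_1,\dots,m_{s-1},M\}$ shows that every such instance is $s$-concentrated.

Let $\mathbb P_1$ be the resulting law. Let $\mathbb P_0$ be the law obtained when the column of $m_1$ is drawn from $\nu_0$ instead. Let $A$ be the number of timeslots in which $m_1$ is transmitted.

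Under $\mathbb P_0$, given $m_2,\dots,m_{s-1}$, the message $m_1$ is independent of the transcript and uniform over $M-s+1\ge M/2$ messages. Hence $\mathbb E_0A\le2\tau T/M$ and $\mathbb P_0\{A>A_0\}\le1/20$.

Let $E$ be the event that $A\le A_0$, that $m_1$ has at most $s$ heavy pairs, and that all its other pairs produce typical strings. For the first $n\le n_0$ samples of a pair, $y_1-y_0$ has conditional mean at most $n_0\rho\le\sqrt{n_0}/16$ in absolute value. By Hoeffding's inequality, it deviates from this mean by more than $\sqrt{2n_0\Lambda}$ with probability at most $2e^{-\Lambda}$. A union bound over contexts and $n\le NT$, together with Lemma 1, gives $\mathbb P_0(E)\ge9/10$.

Let $G_k$ correspond to the string observed at $(k,m_1)$. The entries are independent given the hidden messages. The likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$, for the hidden messages and the transcript, is therefore
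$$\prod_k\Big(1-\alpha+\alpha\frac{\int G_k\,d\nu_1}{\int G_k\,d\nu_0}\Big).$$
On $E$, Lemma 2 bounds this below by $(1-\alpha)^s(1-\alpha/K)^K\ge9/10$. Consequently
$$\mathbb P_1\{A\le T/2\}\ge0.81.\tag{5}$$

Let $\mathcal C_i$ be the set of contexts in which $m_i$ is the only message with mean above $1/2$. Under $\mathbb P_1$, contexts belong to $\mathcal C_1$ independently, each with probability at least
$$\alpha\Lambda^{-1/2}(1-\alpha)^s\ge\frac1{40s\sqrt\Lambda}.$$
By (1), (4) and $\tau\ge s$, with probability at least $0.99$ we have $|\mathcal C_1|\ge K/(160s\sqrt\Lambda)$, and every timeslot has at least $N/(640s\sqrt\Lambda)$ users in $\mathcal C_1$.

Each of these users loses at least $\Delta$ whenever $m_1$ is not transmitted. By (5), the expected regret from $\mathcal C_1$ is at least $c\Delta NT/(s\sqrt\Lambda)$. By symmetry, the same holds for each of the $s-1$ disjoint sets $\mathcal C_i$. Finally $\Delta\ge c\Lambda^{-7/2}\sqrt{H'/(NT)}$ and $H\le 2H'$, so
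$$L^*(\tau)\ge c\,\Lambda^{-4}\sqrt{HNT}.\qquad\blacksquare$$

## Appendix C: Proof of Theorem 3

**The Hard Instances.** Put
$$w=\lfloor s/d\rfloor,\quad h=\Big\lfloor\frac M{dw}\Big\rfloor,\quad q=1-2^{-1/w},\quad z=K^{-2/(d-1)},\quad\varepsilon=\frac z{20}\sqrt{\frac{MK}{dNT}}.$$
Then $w\ge s/(2d)$, $wh\ge M/(2d)$, $q\le\min\{1/2,1/w\}$ and $\varepsilon\le1/4$.

Fix $dw$ disjoint pools of $h$ messages, arranged in $d$ groups of $w$ pools. Choose one message from each pool, independently and uniformly. Let $S_g$ consist of the messages chosen in group $g$, and let $S=\bigcup_gS_g$.

Under $\mathbb P_0$, draw independent Bernoulli$(q)$ variables $X(k,m)$ for all pairs, independently of $S$. Payoffs are Bernoulli$(\frac12+\varepsilon X(k,m))$. Let $\sigma_{k,g}=1$ if $X(k,\cdot)$ vanishes on $S_g$, and $\sigma_{k,g}=-1$ otherwise. Since $(1-q)^w=1/2$, these are independent uniform signs given $S$. Define $\mathbb P_1$ by
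$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_k\Big(1-\prod_g\sigma_{k,g}\Big).$$
This changes only the prior on the instance.

Under $\mathbb P_1$, every context has some $\sigma_{k,g}=-1$, and hence a message in $S$ with mean $\frac12+\varepsilon$. The instance is therefore $s$-concentrated. Its average regret is $\varepsilon\sum_{t,n}\mathbb P_1(E_{t,n})$, where
$$E_{t,n}=\{X(x_t(n),a_t(n))=0\}.$$

**Random Instances Cannot Be Covered.** Say that a set $Q$ of messages *misses* context $k$ if $X(k,\cdot)$ vanishes on $Q$. Under $\mathbb P_0$, a set of at most $\tau$ messages misses each context independently with probability at least $2^{-\tau/w}\ge\beta$.

There are at most $M^\tau$ nonempty such sets. Apply (1) with $\lambda=\tau\Lambda$, first to $X$ and then to the arrivals. Except with probability $(T+1)M^\tau2^{-\tau\Lambda}$, every such set misses at least $\beta K/4$ contexts, and at least $\beta N/8-\tau\Lambda\ge\beta N/16$ users in every timeslot.

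Let $F$ be the event that each context arrives at most $\bar n=3NT/K$ times in total. Since $NT/K\ge\Lambda$, it fails with probability at most $K2^{-\Lambda}$. The failure probabilities sum to less than $1/2$, so
$$\sum_{t,n}\mathbb P_0(E_{t,n}\cap F)\ge\beta NT/32.\tag{6}$$

**Information About Several Groups.** Fix an arrival sequence in $F$; the arrivals have the same law under $\mathbb P_0$ and $\mathbb P_1$. Under $\mathbb P_0$, given the transcript, the $X(k,m)$ remain independent. The posterior mean $\phi(k,m)$ of $X(k,m)$ depends only on the samples of that pair. Define
$$Z_{k,g}=\frac2h\sum_{m\text{ in group }g}|\phi(k,m)-q|.$$

**Lemma 3.** *For every context $k$ and set $I$ of groups, $\ \mathbb E_0\prod_{g\in I}Z_{k,g}\le z^{|I|}$.*

*Proof.* Call the $wh$ pairs with context $k$ and message in group $g$ a *source*. First consider any adaptive procedure that draws at most $\bar n$ samples from one source alone. Let $n_m$ count its samples of $(k,m)$. Let $Q^0,Q^1$ be the laws of its record given $X(k,m)=0$ and $X(k,m)=1$. Bayes' rule gives
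$$\mathbb E_0|\phi(k,m)-q|=2q(1-q)\,\mathrm{TV}(Q^0,Q^1).$$

The divergence from Bernoulli$(\frac12)$ to Bernoulli$(\frac12+\varepsilon)$ is $-\frac12\ln(1-4\varepsilon^2)\le4\varepsilon^2$. Conditioning on the other entries of $X$ and using the chain rule,
$$\mathrm{KL}(Q^0\|Q^1)\le4\varepsilon^2\,\mathbb E_0[n_m\mid X(k,m)=0]\le8\varepsilon^2\,\mathbb E_0n_m.$$
Pinsker's inequality yields $\mathbb E_0|\phi(k,m)-q|\le4q\varepsilon\sqrt{\mathbb E_0n_m}$. By Cauchy–Schwarz,
$$\mathbb E_0Z_{k,g}\le\frac{8q\varepsilon}h\sqrt{wh\bar n}\le8\varepsilon\sqrt{\frac{6dNT}{MK}}\le z.$$

Now let $V_g$ be the largest conditional expectation of the final $Z_{k,g}$ that a procedure can reach from the current record of this source. The procedure may stop at any time and must respect the total budget $\bar n$. Initially $V_g\le z$, and $V_g$ is always at least the current $Z_{k,g}$.

Run the actual algorithm, revealing payoffs one user at a time. On $F$ it respects the budget of every source. The sources are independent under $\mathbb P_0$, so the conditional law of the next payoff from a given pair depends only on the record of its source.

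That payoff changes at most one of the $V_g$, and by definition it cannot increase that factor in conditional expectation. Thus $\prod_{g\in I}V_g$ is a nonnegative supermartingale, which proves the lemma. $\blacksquare$

**Change of Measure.** Keep the arrivals fixed and write $E=E_{t,n}$. Let
$$\omega_{k,g}=\mathbb E_0[\sigma_{k,g}\mid\text{transcript},S]=2\prod_{m\in S_g}(1-\phi(k,m))-1.$$
Comparing with $2(1-q)^w-1=0$ gives $|\omega_{k,g}|\le2\sum_{m\in S_g}|\phi(k,m)-q|$. Under $\mathbb P_0$, the sets $S_g$ are independent of each other and of the transcript. Averaging over them and applying Lemma 3,
$$\mathbb E_0\prod_{g\in I}|\omega_{k,g}|\le z^{|I|}.\tag{7}$$

Let $\omega'_{k,g}$ be the conditional mean of $\sigma_{k,g}$ when we also condition on $E$. Given the transcript, this fixes a single entry of $X$, and the entries remain independent. For each $k$, the numbers $\omega'_{k,g}\in[-1,1]$ thus differ from $\omega_{k,g}$ for at most one $g$. Hence
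$$\Big|\prod_g\omega'_{k,g}\Big|\le\sum_{g_0=1}^d\prod_{g\ne g_0}|\omega_{k,g}|.$$
For $y_k\in[-1,1]$ we have $\prod_k(1-y_k)\ge1-\sum_k|y_k|$. Together with (7), this gives
$$\mathbb P_1(E)=\mathbb E_0\Big[\mathbb I_E\prod_k\Big(1-\prod_g\omega'_{k,g}\Big)\Big]\ge\mathbb P_0(E)-Kdz^{d-1}=\mathbb P_0(E)-\frac dK.$$

The hypothesis implies $\beta K\ge16\tau\Lambda\ge64d$, so $d/K\le\beta/64$. Average over arrival sequences in $F$, sum over users, and use (6). The average regret is at least
$$\frac{\varepsilon\beta NT}{64}=\frac{\beta K^{-2/(d-1)}}{1280\sqrt d}\sqrt{MKNT}.\qquad\blacksquare$$

## Appendix D: Proofs of Proposition 1 and the Corollaries

**Proof of Proposition 1.** Give a pair with $Z$ past samples and empirical mean $\hat\mu$ the index $\min\{1,\hat\mu+\sqrt{\Lambda/Z}\}$, or $1$ if $Z=0$. In each timeslot, serve a feasible assignment with the largest sum of indices.

By Hoeffding's inequality, all empirical means are within $\sqrt{\Lambda/Z}$ of their expectations, except with probability at most $1/(NT)$. Some assignment that gives every user a best message is feasible. The regret of a timeslot is therefore at most the sum of $\min\{1,2\sqrt{\Lambda/Z}\}$ over its users.

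A pair receives fewer than $2N$ samples in timeslots that begin with $Z<N$. In later timeslots, its $y$-th sample is drawn with $Z\ge y/2$. Summing over samples and applying Cauchy–Schwarz over the $MK$ pairs gives $O(MKN+\sqrt{\Lambda MKNT})$. $\blacksquare$

**Proof of Corollary 1.** Theorem 2 gives the lower bounds. Since $H\ge M$ and $T\ge MN$, we have $N(s+M/\tau)\le2MN\le2\sqrt{HNT}$. Theorem 1 thus gives the upper bound when $\tau\ge\min\{N,14s\Lambda\}$.

In the remaining case, $s=2$, $N\ge K$ and $\tau<28\Lambda$. Then $MK\le28\Lambda H$ and $MKN\le\sqrt{MKNT}$, so Proposition 1 suffices. $\blacksquare$

**Proof of Corollary 2.** Here $\Lambda=\Theta(\log K)$. For part 1, Proposition 1 gives the upper bound. Fix any $d\ge2$. Then $\beta=K^{-o(1)}$ and $\tau\Lambda\le sK^{o(1)}$, so Theorem 3 applies for large $K$ and gives
$$L^*(\tau)\ge K^{-2/(d-1)-o(1)}\sqrt{MKNT}.$$
As $d$ is arbitrary, part 1 follows.

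Part 2 follows from Corollary 1, because
$$\frac H{MK}\le\frac sK+\frac sM+\frac1\tau\le3K^{-a}.\qquad\blacksquare$$
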